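# The resolution limit of iterated agony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agony ranks the nodes of a directed network by penalising the links that point against the ranking. It has a resolution limit, for which two remedies have been proposed: changing the penalty, and repeating the minimisation inside each group found. We determine how far these remedies can go for exact recovery of the planted ranking, order included, in the Ranked Stochastic Block Model with $R$ equal classes, fixed link probabilities and class size tending to infinity. We allow every non-decreasing penalty that charges exactly the backward links, even one chosen after seeing the graph and the answer. Suppose that forward links join only consecutive classes, with probability $p$. Then the largest probability of backward links that $k$ rounds can tolerate is of order $p\min(k,\sqrt R)/R^2$. It is asymptotic to $4kp/R^2$ for $1\ll k\ll\sqrt R$, and to $2p/R^{3/2}$ for $k\gg\sqrt R\gg1$. For unlimited rounds we also find the asymptotic threshold when longer, less probable forward links are present, and we attain it by a recursion of minimum cuts that stops by itself.

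## 1 Introduction

Many directed networks are organised in ranks, with most links going from lower ranks to higher ones. A widely used way to infer the ranks is to minimise *agony*, the total penalty paid by the links that fail to go upwards. Agony was introduced with a linear penalty by Gupte et al. [1]. Tatti [2] showed that it can be minimised in polynomial time for convex penalties, and that the problem with a bounded number of ranks is NP-hard for a family of concave ones. Further hardness results appear in [3].

Letizia, Barucca and Lillo [4] asked whether the minimiser is the right ranking. They planted $R$ classes in a random graph, the Ranked Stochastic Block Model (RSBM), and compared the expected agony of the planted ranking with that of merged, split and inverted versions of it. They found that the linear penalty fails once the probability $s$ of a backward link exceeds a value of order $R^{-2}$, and that the quadratic penalty fails at order $R^{-3}$. They suggested that concave penalties may do better, and left rewards for forward links to future work. They also showed by simulation that a second minimisation inside each group can improve the result, and pointed out that further iteration needs a stopping rule.

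Both remedies have counterparts in community detection. Fortunato and Barthélemy [5] found the resolution limit of modularity and reoptimised inside each module. Modified objectives and hierarchical procedures are studied in [6, 7, 8]. For rankings, [2] contains a divide-and-conquer heuristic, whose aim is to approximate a single minimisation, and there are model-based alternatives to agony [9, 10]. We know of no earlier resolution bound that covers all penalties, or that covers iteration.

Here we optimise over both remedies together. We work with equal classes, fixed link probabilities and class size tending to infinity, and we ask for the exact planted ranking. Let $p$ be the probability of a forward link between consecutive classes, and $q<p$ that of a longer forward link. For the military-like hierarchy, $q=0$, the best threshold for $s$ behaves as follows as $R\to\infty$.

| Number of rounds $k$ | Best threshold over all penalties |
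|---|---|
| $k=1$ | between $(4+o(1))\,p/R^2$ and $(8+o(1))\,p/R^2$ |
| $1\ll k\ll\sqrt R$ | $(4+o(1))\,kp/R^2$ |
| $k\gg\sqrt R$, or unlimited | $(2+o(1))\,p/R^{3/2}$ |

Thus no penalty and no bounded number of rounds improves on the exponent $2$ found in [4]. Unlimited iteration improves it to $3/2$ and no further. For general $q$, the threshold of unlimited iteration is asymptotically the geometric mean of the densities of forward links across the most unbalanced and the most balanced cut of the hierarchy.

Section 2 defines iterated agony, and Section 3 defines the model and the thresholds. Section 4 contains the main results. Section 5 shows that the limit is due to the form of the penalty and not to the model, and Section 6 concludes. All proofs are in Appendix A.

## 2 Agony and its iteration

Let $G=(V,E)$ be a directed graph with $N$ nodes. A rank function $r:V\to\{1,\dots,N\}$ divides the nodes into ordered *levels*, and we call this ordered partition a *ranking*. The agony of $r$ is

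$$A_f(G,r)=\sum_{(u,v)\in E}f\big(r(u)-r(v)\big).$$

A *penalty* is any non-decreasing $f:\mathbb Z\to[0,\infty)$ with $f(x)=0$ for $x<0$ and $f(0)=1$. A ranking is *$f$-optimal* if it comes from a global minimiser of $A_f(G,\cdot)$.

*Iterated agony* maintains an ordered list of blocks, initially the single block $V$. In one *round*, each block $U$ is either left alone or replaced, in its place in the list, by the levels of an $f$-optimal ranking of the induced graph $G[U]$. The penalty may change from block to block and from round to round.

**Remarks.**

1. The penalties $(x+1)^d$, $d\ge0$, studied in [4] are all included.
2. As in [4], a link inside a level counts as backward. The condition $f(0)=1$ only fixes the scale: if $f(0)=0$, the trivial ranking with one level is always optimal.
3. Removing unused ranks never increases agony. Hence an optimal ranking comes from a minimiser *without gaps*, whose values are consecutive integers.

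## 3 Ranked Stochastic Block Model

In RSBM$(p,q,s,R)$ there are $R$ classes $\mathcal C_1,\dots,\mathcal C_R$ of $n$ nodes each. In this order they form the *planted ranking*. Each link from a node of $\mathcal C_i$ to a different node of $\mathcal C_j$ is present independently with probability

$$c_{ij}=\begin{cases}s& j\le i,\\ p& j=i+1,\\ q& j>i+1.\end{cases}$$

Following [4], the hierarchy is *twitter-like* if $p\ge q>s$ and *military-like* if $q=0$. Unless stated otherwise, we assume $0\le q<p\le1$, $0<s\le1$ and $R\ge2$. "With high probability" (w.h.p.) refers to $n\to\infty$ with $p,q,s,R$ fixed. Limits in $R$ are taken afterwards.

Call $G$ *$k$-resolvable* if some choice of penalties and minimisers produces the planted ranking within $k$ rounds. These choices may depend on $G$ and on the planted ranking. The *resolution threshold* $s_k$ is the supremum of the values of $s$ for which $G$ is $k$-resolvable w.h.p. We write $s_\infty$ when the number of rounds is unrestricted.

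Our bounds hold in a strong sense. For every $s$ above an upper bound, w.h.p. all choices fail. For every $s$ below a lower bound, we give penalties that succeed w.h.p. whichever minimisers are selected. These penalties depend only on the model parameters and on the number of planted classes in the block.

A rank function that is constant on the planted classes is described by a *profile* $x\in\mathbb Z^R$, where $x_i$ is the rank of $\mathcal C_i$. Up to an additive constant, its expected agony is $n^2$ times

$$\Psi_f(x)=\sum_{i\ne j}c_{ij}\,f(x_i-x_j).$$

A profile is *monotone* if $x_1\le\dots\le x_R$. It is *attainable* if it is monotone, has no gaps, and minimises $\Psi_f$ for some penalty $f$. The next lemma passes between the random graph and $\Psi_f$, in the spirit of consistency proofs for modularity [11].

**Lemma 1.** *Let $R\ge1$.*

*(a) W.h.p. every monotone profile without gaps that is $f$-optimal in $G$ for some penalty $f$ is attainable.*

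*(b) Let $f:\mathbb Z\to\mathbb R$ take finitely many values and satisfy $f(L)+f(-L)>2f(0)$ for all $L\ge1$. Then w.h.p. every minimiser of $A_f(G,\cdot)$ is a profile that minimises $\Psi_f$.*

For a penalty, the inequality in (b) means $f(1)>2$.

Iteration never merges or reorders blocks. In a successful run, therefore, every block is a union of consecutive planted classes, and every ranking used is a monotone profile. There are at most $R^2$ such blocks, and each induces an RSBM with the same $p,q,s$. So Lemma 1 applies to all of them at once.

## 4 Looking for optimal penalties in RSBM

Throughout, we write

$$K=\lfloor R^2/4\rfloor,\qquad a=\frac{p-q}{R-1},\qquad b=\frac{p-q}{K}.$$

The density of forward links is $q+a$ across the cut that isolates $\mathcal C_1$, and $q+b$ across the central cut.

### 4.1 One round

Divide the planted ranking into four consecutive segments and reverse their order. This turns three pairs of consecutive classes backwards. In exchange, it turns forwards the backward links of about $R^2/8$ pairs of classes that are at least as far apart. The comparison uses only that $f$ is non-decreasing, so one competitor serves for all penalties.

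In the other direction we perturb the penalty with values $0,1,2$, which is the scoring of Kemeny and Snell for rankings with ties [12].

**Proposition 1.** *The threshold for one round satisfies*

$$q+\frac{p-q}{K}\le s_1\le q+\frac{24(p-q)}{R^2-1}.$$

*The lower bound is achieved by $f(x)=2+\eta$ for $x\ge1$, with $\eta>0$ small enough. When $q=0$ (military hierarchy), we also have $s_1\le2p/K$. In the boundary case $q=p>0$, we have $s_1=s_\infty=p$.*

In particular, every twitter-like hierarchy with $s>0$ is resolved in one round by a suitable penalty. For military-like hierarchies, neither the powers with $0<d<1$ nor any other penalty changes the order $R^{-2}$.

### 4.2 Unlimited rounds

With iteration, a round only has to make some progress without making a mistake. To see what this requires, put $f(1)=1+h$ and compare two rankings with the trivial one.

- Placing $\mathcal C_1$ below all other classes is profitable if $hs<q+a$.
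- Placing the upper half of the hierarchy *below* the lower half is unprofitable if $s<h(q+b)$.

A value of $h$ meets both conditions exactly when $s$ is smaller than

$$\bar s=\sqrt{(q+a)(q+b)}.$$

This comparison involves only two rankings and one value of the penalty. The next result shows that it gives the asymptotic answer over all rankings and all penalties.

**Proposition 2.** *(i) Suppose $s(s+b)<(q+a)(q+b)$. There are $h>1$ and $B>1+h$, depending on $p,q,s,R$, with the following property. Apply to every block the penalty with $f(1)=1+h$ and $f(x)=B$ for $x\ge2$. W.h.p. the iteration reaches the planted ranking within $R-1$ rounds and then makes no further change, and each minimisation can be carried out by one minimum cut computation.*

*(ii) There are absolute constants $C,R_0$ such that the following holds if $R\ge R_0$ and*

$$s-q>\big(1+CR^{-1/4}\log R\big)(\bar s-q).$$

*W.h.p., for all penalties $f$ simultaneously, every non-trivial $f$-optimal ranking splits a planted class or inverts two planted classes.*

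*Consequently, as $R\to\infty$, uniformly in $0\le q<p\le1$,*

$$s_\infty-q=\big(1+O(R^{-1/4}\log R)\big)(\bar s-q).$$

For $q=0$ this gives $s_\infty\sim2pR^{-3/2}$. For fixed $0<q<p$ it gives $s_\infty-q\sim(p-q)/(2R)$.

Part (i) also supplies a stopping rule. Since $f(1)>2$, splitting a single planted class increases agony w.h.p., so one iterates until nothing changes.

The gain is already visible for the parameters $p=0.5$, $q=0$, $R=32$ used in [4]. By Proposition 1, no penalty succeeds in one round if $s>0.0040$. By Proposition 2, iteration succeeds for all $s<0.0047$.

### 4.3 A given number of rounds

Let $q=0$ and associate with a block of $R'$ classes the quantity $T=sR'^2/p$. When $T$ is large, an optimal ranking without mistakes turns out to have a rigid shape. It consists of one large level, with a chain of single classes on each side. A penalty that makes a long chain profitable also makes it profitable to build a second, misplaced chain out of the large level. This limits each chain to about $p/(sR')$ classes, so a round lowers $T$ by at most about $4$. A linear penalty with a raised floor achieves this rate.

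**Proposition 3.** *Let $q=0$ (military hierarchy). There are absolute constants $C_1,C_2>0$ such that, for all $k\ge1$ and $R\ge2$,*

$$C_1\,\frac{p\min(k,\sqrt R)}{R^2}\le s_k\le C_2\,\frac{p\min(k,\sqrt R)}{R^2}.$$

*Furthermore, as $R\to\infty$,*

$$s_k\sim\begin{cases}4kp/R^2&\text{if }k\to\infty\text{ and }k/\sqrt R\to0,\\[2pt] 2p/R^{3/2}&\text{if }k/\sqrt R\to\infty.\end{cases}$$

## 5 Beyond the resolution limit: charging forward links

Rewarding forward links does not help in the military case. Let $f$ be any non-decreasing function with $f(-1)<f(0)$, normalised so that $f(-1)=0$ and $f(0)=1$, and minimise over rank functions without gaps. Then $f_+=\max(f,0)$ is a penalty and $A_f\le A_{f_+}$. When $q=0$, equality holds at every monotone profile, because no link climbs more than one level. An $f$-optimal monotone profile is therefore $f_+$-optimal, and all our upper bounds for $q=0$ remain valid.

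What does help is to *charge* forward links that skip a level. A preference for links of length one is familiar from trophic coherence [13] and SpringRank [14]. We use a bounded version of it.

**Proposition 4.** *Let $q=0$ and $s<2p/(R+2)$. Put $f(-1)=0$, $f(0)=1-\eta$, $f(1)=2$, and $f(x)=1$ otherwise. If $\eta>0$ is small enough in terms of $p,s,R$, then w.h.p. the planted ranking is the only ranking that minimises $A_f$.*

In [4] an RSBM is required to have, in expectation, no more backward links than forward ones. For $q=0$ this reads $s\le2(R-1)p/(R(R+1))$, which is less than $2p/(R+2)$. One minimisation of this non-monotone cost therefore resolves every military-like model admitted there with $s>0$.

## 6 Conclusion

We have found how much resolution can be gained by choosing the penalty and by iterating. In the military-like hierarchy the threshold grows linearly with the number of rounds, up to about $\sqrt R$ rounds, and then saturates at $(2+o(1))pR^{-3/2}$. The saturation value is reached in polynomial time. It is still a factor of order $\sqrt R$ below the range covered by Proposition 4.

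These results concern exact recovery with equal classes and fixed link probabilities. They do not cover sparse graphs, approximate recovery, or procedures that may later merge or reorder blocks. We claim an efficient algorithm only for Proposition 2(i). The exact constant in Proposition 3 remains open for bounded $k$ and for $k$ of order $\sqrt R$.

## A Detailed proofs

We first fix notation and collect three elementary facts. Put $\theta=(s-q)/(p-q)$. A position $t\in\{1,\dots,R-1\}$ is an *ascent*, a *tie* or a *descent* of $x$ according as $x_{t+1}-x_t$ is positive, zero or negative. Let $n_\uparrow$ and $n_\downarrow$ count ascents and descents. Let $P_\uparrow$ and $P_\downarrow$ count the pairs $i<j$ with $x_i<x_j$ and with $x_i>x_j$. We write $0$ for the constant profile.

**Inversions.** Each position $t$ satisfies $i\le t<j$ for at most $K$ pairs, and every inverted pair spans a descent. Hence

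$$P_\downarrow\le Kn_\downarrow.\tag{1}$$

**Truncation.** Let $c_{\min}$ be the smallest positive number among $p,q,s$, and let $B\ge2R^2/c_{\min}$. Suppose a profile has $f(x_i-x_j)\ge B$ for some pair with $c_{ij}>0$. Then it costs more than the constant profile, both under the penalty $f$ and under $\min(f,B)$. All other profiles cost the same under both. So $f$ and $\min(f,B)$ have the same minimisers. This remains true if each positive $c_{ij}$ is replaced by a number in $[c_{ij}/2,1]$.

**Rearrangement.** We have

$$\Psi_f(x)=q\sum_{i\ne j}f(x_i-x_j)+(p-q)\sum_{t}f(x_t-x_{t+1})+(s-q)\sum_{i<j}f(x_j-x_i).\tag{2}$$

Let $f$ be a penalty and $x$ a monotone profile, and permute the entries of $x$ within an interval of positions.

- The first sum is unchanged.
- In the second sum, the terms joining the interval to the rest do not increase, since the interval began with its smallest entry and ended with its largest.
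- The third sum loses $f(x_j-x_i)$ for each pair with $x_i<x_j$ whose order is exchanged, and is otherwise unchanged.

In particular, suppose $x$ has no gaps and minimises $\Psi_f$. Reversing all its entries gives

$$(s-q)\sum_{i<j:\ x_i<x_j}f(x_j-x_i)\le(p-q)\,n_\uparrow f(1).\tag{3}$$

The sum is at least $n_\uparrow f(1)$. So a non-constant attainable profile can exist only if $s\le p$.

### A.1 Proof of Lemma 1

(a) Let $\hat c_{ij}$ be the number of links from $\mathcal C_i$ to $\mathcal C_j$, divided by $n^2$. Define $\hat\Psi_f$ with these coefficients. On profiles, $A_f$ equals $n^2\hat\Psi_f$ plus a constant. Moreover $\hat c\to c$ in probability, and $\hat c_{ij}=0$ whenever $c_{ij}=0$.

Up to translation there are finitely many monotone profiles without gaps. So it suffices to show that such a profile $x$ is attainable if it minimises $\hat\Psi_f$ along some sequence of penalties and of such matrices $\hat c\to c$. By truncation we may assume that all these penalties are bounded by $B$. A subsequence then converges pointwise to a penalty $f^*$. Passing to the limit in $\hat\Psi_f(x)\le\hat\Psi_f(y)$, for each fixed $y$, shows that $x$ minimises $\Psi_{f^*}$.

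(b) Fix a rank function $r$ that is not a profile. Let $D\ge1$ be the number of unordered pairs of nodes in the same planted class that have different ranks. Let $X$ be the random profile in which $X_i$ is the rank of a uniformly chosen node of $\mathcal C_i$, independently for each $i$. Put

$$Z=A_f(G,r)-\mathbb E_XA_f(G,X)=\sum_{u\ne v}z_{uv}\mathbf 1_{(u,v)\in E},$$

where $z_{uv}=f(r(u)-r(v))-\mathbb E_Xf(X_i-X_j)$ for $u\in\mathcal C_i$ and $v\in\mathcal C_j$. If $r$ is a minimiser, then $Z\le0$.

For $i\ne j$ the coefficients $z_{uv}$ sum to zero over $\mathcal C_i\times\mathcal C_j$. Hence $\mathbb EZ\ge s\eta D$, where $\eta=\min_{L\ge1}\big(f(L)+f(-L)-2f(0)\big)>0$.

Let $M=\max f-\min f$, and let $\pi_u=\mathbb P(X_i\ne r(u))$ for $u\in\mathcal C_i$, so that $\sum_u\pi_u=2D/n$. We always have $|z_{uv}|\le M$. For nodes in different classes we also have $|z_{uv}|\le M(\pi_u+\pi_v)$. Within classes, at most $2D$ coefficients are non-zero. Thus $\sum z_{uv}^2\le(4R+2)M^2D$. Hoeffding's inequality [15] gives

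$$\mathbb P(Z\le0)\le\exp\Big(-2(\mathbb EZ)^2\Big/\sum z_{uv}^2\Big)\le e^{-\kappa D},$$

with $\kappa>0$ independent of $n$ and $r$.

Choose a most frequent rank in each class, and let $m\ge1$ be the number of nodes that do not have the rank chosen for their class. Each of them differs in rank from at least $n/2$ nodes of its class, so $D\ge mn/4$. At most $N^{R+2m}$ rank functions have a given value of $m$. Since $\sum_{m\ge1}N^{R+2m}e^{-\kappa mn/4}\to0$, w.h.p. all minimisers are profiles.

Finally, $\hat\Psi_f\to\Psi_f$ uniformly, in probability, and $\Psi_f$ takes finitely many values. So w.h.p. these profiles minimise $\Psi_f$. ∎

### A.2 Proof of Proposition 1

**Lemma 2.** *If an attainable profile has $m\ge4$ consecutive entries that are strictly increasing, then $\theta(m^2-1)\le24$.*

*Proof.* We may assume $\theta>0$. Let $\ell=\lfloor m/4\rfloor$. Divide $4\ell$ consecutive entries among these into four segments of length $\ell$. Reverse the order of the segments, keeping the order inside each.

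The second sum in (2) grows by at most $3f(2\ell-1)$. Exactly $(2\ell+1)(\ell+1)$ pairs of the $4\ell$ entries differ by at least $2\ell-1$, and all these pairs are exchanged. Optimality gives $\theta(2\ell+1)(\ell+1)\le3$. Since $\ell\ge(m-3)/4$, we have $(2\ell+1)(\ell+1)\ge(m^2-1)/8$. ∎

**Upper bounds.** By Lemma 1(a), it suffices to bound $s$ when the profile $x_i=i$ is attainable. The general bound follows from Lemma 2 if $R\ge4$, and from $s\le p$ if $R\le3$.

Now let $q=0$ and $t=\lfloor R/2\rfloor$. Draw $(i,j)$ and $(i',j')$ independently and uniformly from $\{1,\dots,t\}\times\{t+1,\dots,R\}$. Put $L=j-i$ and $L'=j'-i'$. Lower all entries after position $t$ by $L'+1$. Optimality, averaged over $L'$, gives

$$sK\big(\mathbb Ef(L)-\mathbb Ef(L-L'-1)\big)\le p\,\mathbb Ef(L).$$

For $1\le y\le t$ we have $\mathbb P(|i-i'|\ge y)=(t-y)(t-y+1)/t^2\le\mathbb P(t-i\ge y)$. So $|i-i'|$ is stochastically dominated by $t-i$, and likewise $|j-j'|$ by $j-t-1$. By independence, $|L-L'|$ is stochastically dominated by $L$. By symmetry,

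$$\mathbb Ef(L-L'-1)=\tfrac12\,\mathbb Ef(|L-L'|-1)\le\tfrac12\,\mathbb Ef(L).$$

Hence $sK\le2p$.

**Lower bound.** First take $\eta=0$, so that $f(L)+f(-L)=2$ for all $L$. Up to a constant, (2) equals

$$(p-q)\sum_tf(x_t-x_{t+1})-(s-q)\sum_{i<j}f(x_i-x_j).\tag{4}$$

This vanishes on strictly increasing profiles. An inverted pair spans a descent, and a tied pair spans a tie or a descent. So $f(x_i-x_j)\le\sum_{t=i}^{j-1}f(x_t-x_{t+1})$, and (4) is at least

$$\big(p-q-K(s-q)_+\big)\sum_tf(x_t-x_{t+1}).$$

If $s<q+b$, the minimisers are therefore exactly the strictly increasing profiles. The cost depends only on the order pattern of $x$, so this remains true for small $\eta>0$. Lemma 1(b) completes the argument.

If $q=p$ and $s<p$, then (4) is again positive unless $x$ is strictly increasing. If $q=p$ and $s>p$, then (3) excludes every non-constant attainable profile. The proof of Lemma 1 did not use $q<p$, so $s_1=s_\infty=p$. ∎

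### A.3 Proof of Proposition 2

We give the construction in a form that will also serve for Proposition 3.

**Lemma 3.** *Let $w\ge1$ be an integer, and suppose that*

$$q\le hs<q+a,\qquad (h-2w+1)\,b>(s-hq)_+.\tag{5}$$

*Let $f(x)=1+h$ for $1\le x\le w$ and $f(x)=B$ for $x>w$, where $B>\max(1+h,\,2R^2/c_{\min})$. Then every minimiser of $\Psi_f$ is monotone and has exactly $\min(w,R-1)$ ascents.*

The hypotheses imply $h>1$. They remain true when $R$ is replaced by any $R'$ with $2\le R'\le R$.

*Proof.* By the truncation argument, a minimiser satisfies $x_i-x_j\le w$ whenever $c_{ij}>0$. For all such profiles,

$$\Psi_f(x)-\Psi_f(0)=(hs-q)P_\uparrow-(s-hq)P_\downarrow+(p-q)(hn_\downarrow-n_\uparrow).\tag{6}$$

Every descent has size at most $w$, so $n_\uparrow-wn_\downarrow\le x_R-x_1\le w$. Suppose that $n_\downarrow\ge1$.

If $n_\uparrow\le wn_\downarrow$, then by (1) and (5) the right side of (6) is at least

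$$Kn_\downarrow\big((h-w)b-(s-hq)_+\big)>0.$$

So the constant profile is better than $x$.

If $n_\uparrow>wn_\downarrow$, then $x_1<x_R$. Each $1<i<R$ then has $x_1<x_i$ or $x_i<x_R$, so $P_\uparrow\ge R-1$. Also

$$hn_\downarrow-n_\uparrow\ge(h-w)n_\downarrow-w\ge(h-2w+1)n_\downarrow-1.$$

By (1) and (5), the right side of (6) is strictly greater than $(hs-q)(R-1)-(p-q)$. This is its value at $(0,1,\dots,1)$, so again $x$ is not a minimiser.

Thus a minimiser is monotone, with $n_\uparrow\le\min(w,R-1)$. If this inequality is strict, close the gaps, take a level with at least two classes, and give its last class a new level of its own. This adds one ascent, raises $P_\uparrow$ by at most $R-1$, and keeps $x_R-x_1\le w$. Since $hs<q+a$, it strictly lowers (6), a contradiction. ∎

**Proof of (i).** For $w=1$, the second condition in (5) says that $h>1$ and $h(q+b)>s+b$. The hypothesis of (i) implies $s<q+a$, and any $h$ slightly smaller than $(q+a)/s$ satisfies (5).

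By Lemmas 3 and 1(b), w.h.p. every block of at least two consecutive classes is divided into two such blocks, in the right order. By Lemma 1(b) with $R=1$, w.h.p. no single class is divided. So the iteration reaches the planted ranking within $R-1$ rounds and stays there.

On this event it suffices to minimise over rankings with a lower level $U_0$ and an upper level $U_1$, one of which may be empty. Let $e(\cdot,\cdot)$ count directed links inside the block. Relative to the trivial ranking, the agony is

$$h\,e(U_1,U_0)-e(U_0,U_1)=(h-1)\,e(U_1,U_0)+\sum_{v\in U_1}\big(\deg^{\rm out}v-\deg^{\rm in}v\big).$$

The case $h=1$ of this identity appears in [3]. Since $h>1$, the right side is a directed cut function plus node weights. It is minimised by one minimum cut after joining each node to a source or a sink according to the sign of its weight [16]. ∎

**Proof of (ii).** By the Cauchy–Schwarz inequality, $\bar s-q\ge\sqrt{ab}$. The hypothesis therefore gives $\theta\ge R^{-3/2}$. Suppose that a non-constant monotone profile $x$ without gaps minimises $\Psi_f$, and put $h=f(1)-1\ge0$. By Lemma 1(a), it suffices to reach a contradiction.

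*Step 1: one level contains almost all classes.* Let $\ell=\lceil\sqrt{2/\theta}\,\rceil$ and $J=\lfloor\log_2R\rfloor+1$. Suppose $\ell<\alpha<\beta\le R-\ell$ and $x_\alpha<x_\beta$. Exchange the segments $(x_{\alpha-\ell},\dots,x_\alpha)$ and $(x_{\alpha+1},\dots,x_{\beta+\ell})$. The second sum in (2) grows by at most $f(x_{\beta+\ell}-x_{\alpha-\ell})$. The third falls by at least $\ell^2f(x_\beta-x_\alpha)$. Hence

$$f(x_{\beta+\ell}-x_{\alpha-\ell})\ge\theta\ell^2f(x_\beta-x_\alpha)\ge2f(x_\beta-x_\alpha).\tag{7}$$

Suppose there is an ascent $t$ with $J\ell<t<R-J\ell$. Start from $(\alpha,\beta)=(t,t+1)$ and apply (7) $J-1$ times. We obtain $\alpha>\ell$ and $\beta\le R-\ell$ with $f(x_\beta-x_\alpha)\ge2^{J-1}f(1)$. There are at least $\ell^2$ pairs with $i\le\alpha$ and $j\ge\beta$. So (3) gives $n_\uparrow\ge\theta\ell^22^{J-1}\ge2^J>R$, which is impossible.

Therefore some level contains $\nu\ge R-2J\ell=R-O(R^{3/4}\log R)$ classes.

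*Step 2: an upper bound on $h$.* Comparison with the constant profile gives

$$0\ge\Psi_f(x)-\Psi_f(0)\ge(hs-q)P_\uparrow-(p-q)n_\uparrow.$$

Since $P_\uparrow\ge\nu(R-\nu)\ge\nu n_\uparrow>0$, we get

$$hs\le q+\frac{p-q}{\nu}.\tag{8}$$

*Step 3: a lower bound on $h$.* Let $t$ be the middle position of the large level, and lower all entries after $t$ by one. Only pairs $i\le t<j$ are affected.

- There are $W_0=\lfloor\nu^2/4\rfloor$ such pairs with $x_j=x_i$. Each changes the cost by $hq-s$, and the pair $(t,t+1)$ adds a further $(p-q)h$.
- There are $W_1\le R(R-\nu)$ such pairs with $x_j=x_i+1$. Each changes the cost by $q-hs$, which is at most $s-hq$ because $s\ge q$.
- For the remaining pairs the cost does not increase.

Put $W=W_0-W_1\ge K\big(1-O(R^{-1/4}\log R)\big)$, which is positive for $R\ge R_0$. Optimality gives $W(s-hq)\le(p-q)h$, that is,

$$s\le h\Big(q+\frac{p-q}{W}\Big).\tag{9}$$

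*Step 4: eliminating the penalty.* By (8) and (9), $s^2\le(q+\lambda a)(q+\lambda b)$, where $\lambda=1+CR^{-1/4}\log R$ and $C$ is absolute. The function $\varphi(y)=\sqrt{(q+ya)(q+yb)}-q$ is concave for $y\ge0$ and vanishes at $0$. So

$$s-q\le\varphi(\lambda)\le\lambda\varphi(1)=\lambda(\bar s-q),$$

contrary to the hypothesis. ∎

Part (ii) bounds $s_\infty$ from above, since the first round that changes anything makes an irreversible mistake. Part (i) gives $s_\infty\ge\bar s-b/2$, and $b/(\bar s-q)\le\sqrt{b/a}=O(R^{-1/2})$. This proves the last assertion of Proposition 2. ∎

### A.4 Proof of Proposition 3

Here $q=0$ and $\theta=s/p$. We divide $\Psi_f$ by $p$ and write $T=\theta R^2$. By (3) we may assume $\theta\le1$.

**Lemma 4.** *If $T\ge900$, every attainable profile has a level of $\nu$ classes with*

$$\theta\nu^2\ge T-\frac4{1-15/\sqrt T}.$$

*Proof.* Let $x$ be attainable for the penalty $f$, and put $g(L)=f(L)-1$ for $L\ge0$. Relative to the constant profile, a monotone profile with $\nu_y$ classes at rank $y$ costs

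$$-n_\uparrow+\theta\sum_{y<z}\nu_y\nu_z\,g(z-y).\tag{10}$$

By Lemma 2 and $\theta\le1$, a strictly increasing run of entries of $x$ has length at most $5/\sqrt\theta=5R/\sqrt T$. In particular $x$ has a tie. It follows that $g(1)>0$. Otherwise, lowering by one all entries after the tie would leave the second sum in (2) unchanged and strictly decrease the third.

Suppose that two levels $y<z$ each contain at least two classes. Consider the two monotone profiles in which $(\nu_y,\nu_z)$ is replaced by $(\nu_y\pm1,\nu_z\mp1)$. Their changes in (10) sum to $-2\theta g(z-y)<0$, so one of them is better than $x$.

Hence exactly one level contains more than one class. Translate it to rank $0$ and call its size $\nu$. The other classes sit alone at ranks $1,\dots,m$ and $-1,\dots,-m'$. Since $m,m'\le5R/\sqrt T$ and $R\ge30$,

$$\nu-m\ge R\big(1-15/\sqrt T\big)\ge2.\tag{11}$$

Assume $m\ge1$, and put $\rho=\theta\sum_{y=1}^{m'}\big(g(m+y)-g(y)\big)$. We compare $x$ with two other profiles.

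*Shortening the chain.* Delete level $m$ and enlarge level $0$ by one class, keeping the profile monotone. One ascent is lost. The changes involving the ranks $1,\dots,m-1$ cancel, because $\sum_{y=1}^{m-1}g(y)=\sum_{y=1}^{m-1}g(m-y)$. By (10) and optimality,

$$\theta\nu\,g(m)\le1-\rho.\tag{12}$$

*Copying the chain.* Give the first $m+1$ classes of level $0$ the ranks $0,1,\dots,m$, and change nothing else. By (11), the next class still has rank $0$. So $m$ ties become ascents and one tie becomes a descent of size $m$. The second sum in (2) changes by $g(m)-m$.

A term $f(x_j-x_i)$ of the third sum can grow only if $j$ is one of the $m$ raised classes. The terms in which $i$ has negative rank add at most $m\rho$ to the cost. The others have $i$ among the first $m+1$ classes of level $0$. There are at most $m^2$ of them, and each adds at most $\theta g(m)$. By optimality,

$$m(1-\rho)\le(1+\theta m^2)\,g(m).\tag{13}$$

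Combine (12) and (13) and divide by $g(m)>0$. This gives $\theta m(\nu-m)\le1$, which no longer involves the penalty. By (11),

$$\theta Rm\le\frac1{1-15/\sqrt T}.$$

This also holds if $m=0$. The map $x_i\mapsto-x_{R+1-i}$ preserves $\Psi_f$, so the same bound holds for $m'$. Finally, $\theta\nu^2=\theta(R-m-m')^2\ge T-2\theta R(m+m')$. ∎

**Lemma 5.** *Let $0<\varepsilon\le1/8$, $T\ge4$ and $\theta^2R^3\le\varepsilon^2/3$. There is a penalty $f$ with finitely many values and $f(1)>2$ such that every minimiser of $\Psi_f$ is monotone and has at least $(2-4\varepsilon)/(\theta R)$ ascents.*

*Proof.* Put

$$w=\Big\lfloor\frac{1-\varepsilon}{\theta R}\Big\rfloor,\qquad \mu=\frac1{\theta w(R-w)},\qquad h=\frac T\varepsilon.$$

The hypotheses give $h\ge4$, $\theta Rh\le\varepsilon/3$, $1\le w\le R/4$ and $\mu\ge1/(1-\varepsilon)$. Take

$$f(L)=1+\max(h,\mu L)\qquad(L\ge1).$$

We analyse this penalty. Truncating it afterwards gives finitely many values without changing the minimisers.

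The function $\xi(L)=f(L)-1-\mu L$ is non-negative on $\mathbb Z$, and equals $(h-\mu L)_+$ for $L\ge1$. Call a pair $i<j$ *outer* if $i\le w$ or $j>R-w$, and *inner* otherwise. The number of outer pairs with $i\le t<j$ is $\min\{t(R-t),\,w(R-w)\}$. Set

$$\delta_t=x_{t+1}-x_t,\qquad \gamma_t=\min\Big\{1,\frac{t(R-t)}{w(R-w)}\Big\},\qquad \Gamma=\sum_t(1-\gamma_t).$$

Then $\theta\mu\sum_{\rm outer}(x_j-x_i)=\sum_t\gamma_t\delta_t$, and therefore

$$\Psi_f(x)-\Psi_f(0)=\sum_t\big[f(-\delta_t)-1+\gamma_t\delta_t\big]+\theta\sum_{\rm outer}\xi(x_j-x_i)+\theta\sum_{\rm inner}\big(f(x_j-x_i)-1\big).$$

The bracket is at least $\gamma_t-1$ at an ascent, and is zero at a tie. At a descent of size $y$ it is at least $\max(h,\mu y)-y\ge(1-1/\mu)h\ge T$. The outer sum is non-negative. By (1), the last term is at least $-\theta Kn_\downarrow\ge-Tn_\downarrow/4$. Hence every profile satisfies

$$\Psi_f(x)-\Psi_f(0)+\Gamma\ \ge\ \sum_{t:\ \delta_t\le0}(1-\gamma_t)+\tfrac34Tn_\downarrow.\tag{14}$$

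Let $x^*$ have $\delta_t=1$ at the $2w$ positions with $t\le w$ or $t\ge R-w$, and ties elsewhere. For $x^*$, every bracket equals $\gamma_t-1$ and all inner pairs are tied. Only one level has more than one class, so at most $2R$ pairs have any given difference $L\ge1$. Thus

$$\Psi_f(x^*)-\Psi_f(0)+\Gamma\le2\theta R\sum_{L\ge1}(h-L)_+\le\theta Rh^2\le\min\{T/3,\ h^2/w\}.$$

By (14), a minimiser has no descents, and its ties satisfy $\sum(1-\gamma_t)\le h^2/w$.

For $t=w-j$ or $t=R-w+j$, with $0\le j<w$, we have

$$1-\gamma_t=\frac{j(R-2w+j)}{w(R-w)}\ge\frac j{2w}.$$

If $y$ of these $2w$ positions are ties, their indices $j$ sum to at least $y(y-2)/4$. So $y(y-2)\le8h^2$, and $y\le2+3h$. The number of ascents is therefore at least

$$2w-2-3h\ge\frac{2(1-\varepsilon)}{\theta R}-4h\ge\frac{2-4\varepsilon}{\theta R}.\qquad∎$$

**Upper bounds.** Fix $T_0\ge900$. In a successful run, start from $V$ and pass at each round to the largest part of the current block. Let $R'$ be its number of classes. By Lemmas 1(a) and 4, w.h.p. a round lowers $\theta R'^2$ by at most $4/(1-15/\sqrt{T_0})$ as long as $\theta R'^2\ge T_0$. At the end $\theta R'^2=\theta<T_0$. So success in $k$ rounds requires

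$$\theta R^2\le T_0+\frac{4k}{1-15/\sqrt{T_0}}.$$

Taking $T_0=900$ gives $s_k\le(900+8k)p/R^2$. For large $k$, taking $T_0=k^{2/3}$ gives $s_k\le\big(4k+O(k^{2/3})\big)p/R^2$. The remaining upper bounds follow from $s_k\le s_\infty\le p$ and Proposition 2.

**Lower bounds.** Fix $\varepsilon\le1/8$ and assume $\theta^2R^3\le\varepsilon^2/3$. This condition passes to smaller blocks. Consider a block of $R'\ge2$ classes and put $T'=\theta R'^2$.

If $T'<4$, Proposition 1 resolves the block in one round. If $T'\ge4$, apply Lemmas 5 and 1(b). Every new block then has at most $R'-(2-4\varepsilon)/(\theta R')$ classes, so its value of $T'$ is smaller by at least $4-8\varepsilon-4/T'$. This decrease is always at least $2$, and it is at least $4-12\varepsilon$ when $T'\ge1/\varepsilon$.

The number of rounds is therefore at most $T/(4-12\varepsilon)+1/(2\varepsilon)+1$. So $k$ rounds suffice whenever

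$$\theta R^2\le\min\Big\{(4-12\varepsilon)(k-1/\varepsilon),\ \varepsilon\sqrt{R/3}\Big\}.$$

Since $\varepsilon$ is arbitrary, $s_k\ge(4-o(1))kp/R^2$ when $k\to\infty$ and $k/\sqrt R\to0$. The choice $\varepsilon=1/8$ gives the uniform lower bound for $k\ge16$. For $k<16$ it follows from $s_k\ge s_1\ge4p/R^2$.

Finally, let $k/\sqrt R\to\infty$ and $\theta\le2\sigma R^{-3/2}$, with $\sigma<1$ fixed. Take $w=\lceil R/k\rceil=o(\sqrt R)$ and $h=\sqrt R/2$. Then $h\theta(R-1)<1$, and for large $R$ we have $h-2w+1>\sigma\sqrt R/2\ge\theta K$. These are the conditions (5). By Lemmas 3 and 1(b), w.h.p. each round either resolves a block or replaces it by correctly ordered blocks with at least $w$ fewer classes each. Since $kw\ge R$, $k$ rounds suffice, and $s_k\ge(2-o(1))pR^{-3/2}$. ∎

### A.5 Proof of Proposition 4

First take $\eta=0$, so that $f(L)=1+\mathbf 1_{L=1}-\mathbf 1_{L=-1}$. Divide a profile into maximal segments along which $x_{t+1}=x_t+1$, and suppose there are $m+1$ of them.

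Each of the $R-1-m$ steps inside a segment contributes $s-p$ to $\Psi_f(x)-\Psi_f(0)$. The only other negative terms come from pairs $i<j$ with $x_j=x_i-1$, and each equals $-s$. Such a pair meets two different segments. Two segments of lengths $\ell$ and $\ell'$ give at most $\min(\ell,\ell')\le(\ell+\ell')/2$ such pairs, so there are at most $mR/2$ in total. Hence

$$\Psi_f(x)-\Psi_f(0)\ge-(p-s)(R-1)+m\Big(p-s-\frac{sR}2\Big),$$

with equality when $m=0$.

If $s<2p/(R+2)$, the translates of the planted profile are thus the only minimisers, with a positive margin. Introducing $\eta$ changes $\Psi_f$ by at most $\eta R^2$, so this persists for small $\eta>0$. Then $f(L)+f(-L)=2>2f(0)$ for all $L\ge1$, and Lemma 1(b) applies. ∎
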